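# A Short Proof for Distributed Q-learning in Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lauer and Riedmiller (2000) showed that agents who cannot see each other's actions can still learn an optimal joint policy in a deterministic cooperative decision process. Their proof simulates central Q-learning and then invokes its convergence. This article gives a direct proof. The row maxima of an agent's table obey a recursion of their own, and this recursion is the same for every agent. Optimality follows from one monotone limit and one telescoping sum, without any central table. The two identities that link distributed and central learning at every iteration follow in a few lines. The assumptions are unchanged, and no result on Q-learning or dynamic programming is used.

## 1. Introduction

In a cooperative multi-agent Markov Decision Process (MAMDP), several agents act at the same time and receive a common reward. They are called independent learners if each sees the states, the reward and its own action, but not the actions of the others (Claus & Boutilier, 1998).

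The distributed Q-learning algorithm of Lauer and Riedmiller (2000) is designed for such agents. Each agent keeps a table over states and its own actions, and never lowers an entry. It revises its policy in a state only when the largest entry for that state rises. For deterministic environments, the main theorem on this algorithm has three parts: a) each table is at all times a projection of the central Q-table, b) the joint policy is at all times greedy for the central table, and c) with sufficient exploration the joint policy becomes optimal.

Why do the agents stay coordinated? The original proof compares each of them with the central learner. But a maximum does not depend on the columns in which the numbers are filed, and the choice of column is the only difference between the agents' table updates. We start from this fact and derive all three parts from it. Part c) then needs neither a) nor b).

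## 2. Related Work

The algorithm and the theorem are due to Lauer and Riedmiller (2000), who attribute elements of the coordination rule to Boutilier (1999). Their argument has four stages. An induction, left to the reader, shows that the central Q-values increase. A second induction gives a). An analysis of the last improving step deduces b) from a). Finally, c) is deduced from b) and the convergence of Q-learning, for which see Watkins and Dayan (1992) or the deterministic contraction proof in Mitchell (1997). We keep their use of monotonicity and of the last improving step. The equality of the agents' row maxima also appears in their paper, but as a consequence of a).

Later accounts, such as Cassano and Sayed (2021) and Amato (2024), quote the guarantee. Jiang and Lu (2023) analyse a related operator for stochastic environments by monotone convergence and a contraction estimate against the central optimal values. Their argument assumes a unique optimal joint policy and leaves ties to a separate mechanism. We know of no other proof of a), b) and c) together.

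The single-agent tools used below are known. Sidford, Wang, Wu and Ye (2018) replace a value and an action together, and only upon improvement, so that the value never exceeds the one-step backup of the stored action. We use the same invariant. Passing to the limit along a policy that recurs infinitely often is a familiar device, used for instance by Eshwar et al. (2025). The closing telescoping sum is the standard verification argument of dynamic programming (see Puterman, 1994). The contribution here is the direct reduction of the whole team to one such process.

## 3. Problem Description

A deterministic cooperative MAMDP with $m$ agents has a finite state set $S$, a finite set $A$ of elementary actions, and action-vectors $u=(u^{(1)},\dots,u^{(m)})\in U=A^m$. Its transition rule is $\delta:S\times U\to S$, its reward-function is $r:S\times U\to\mathbb R$, and its discount factor is $\beta\in[0,1)$.

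A *path* consists of states $x_i$ and action-vectors $w_i$ with $x_{i+1}=\delta(x_i,w_i)$ for $i\ge0$. Its *return* is $\sum_{i\ge0}\beta^i r(x_i,w_i)$. A policy $\Pi:S\to U$ is *optimal* if, from every starting state, no path has a larger return than the one with $w_i=\Pi(x_i)$.

Fix any training sequence $(s_t,u_t)$, $t=0,1,2,\dots$, in $S\times U$. It does not matter how the sequence is generated. In every update rule below, entries that are not mentioned stay unchanged.

Central Q-learning starts from $Q_0=0$ and sets

$$Q_{t+1}(s_t,u_t)=r(s_t,u_t)+\beta\max_{u\in U}Q_t(\delta(s_t,u_t),u).\tag{1}$$

As in the original theorem, we assume throughout that

$$r(s,u)\ge0\qquad\text{for all } s\in S,\ u\in U.\tag{2}$$

In distributed Q-learning, agent $j$ starts from the table $q_0^{(j)}=0$ on $S\times A$ and sets

$$q^{(j)}_{t+1}(s_t,u_t^{(j)})=\max\Big\{q^{(j)}_t(s_t,u_t^{(j)}),\ r(s_t,u_t)+\beta\max_{a\in A}q^{(j)}_t(\delta(s_t,u_t),a)\Big\}.\tag{3}$$

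Its initial policy $\pi^{(j)}_0:S\to A$ is arbitrary, and

$$\pi^{(j)}_{t+1}(s_t)=u_t^{(j)}\qquad\text{if }\ \max_{a\in A}q^{(j)}_{t+1}(s_t,a)\ne\max_{a\in A}q^{(j)}_t(s_t,a).\tag{4}$$

The joint policy is $\Pi_t=(\pi^{(1)}_t,\dots,\pi^{(m)}_t)$.

## 4. Common State Values: Basic Idea

By a *learner* we mean anyone who runs rule (3) from the zero table, with some finite set of columns $L$ in place of $A$ and some sequence $\ell_t\in L$ in place of $u_t^{(j)}$. Every agent is a learner.

**Lemma 1**
The largest entry $v_t(s)$ in row $s$ at time $t$ is the same for all learners.

**Proof:** Replacing one entry of a row by its maximum with a number $y$ replaces the row maximum by its maximum with $y$, whichever entry is chosen. Hence $v_0=0$ and

$$v_{t+1}(s_t)=\max\big\{v_t(s_t),\ r(s_t,u_t)+\beta v_t(\delta(s_t,u_t))\big\}.\tag{5}$$

This recursion determines $v_t$, and it involves neither $L$ nor $\ell_t$. ∎

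So at step $t$ all learners use the same *target* $y_t$, where

$$B_t(s,u)=r(s,u)+\beta v_t(\delta(s,u)),\qquad y_t=B_t(s_t,u_t).\tag{6}$$

All agents also get the same answer to the test in (4). The whole team therefore follows one rule:

$$\text{if } y_t>v_t(s_t),\ \text{ then }\ v_{t+1}(s_t)=y_t\ \text{ and }\ \Pi_{t+1}(s_t)=u_t.\tag{7}$$

Let $Y_t(s,u)$ be the set consisting of $0$ and all targets $y_k$ with $k<t$ and $(s_k,u_k)=(s,u)$. The value of a state starts at $0$, and (7) only ever writes a target together with the action-vector that produced it. Thus

$$v_t(s)\in Y_t(s,\Pi_t(s)).\tag{8}$$

By (2) and (5), $B_t$ is nonnegative and nondecreasing in $t$. Each element of $Y_t(s,u)$ is $0$ or $B_k(s,u)$ with $k<t$. Thus

$$\max Y_t(s,u)\le B_t(s,u).\tag{9}$$

## 5. Recovering the Distributed Q-values

Part a) holds because central Q-learning is just one more learner.

**Proposition 1**
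For all $t$, $j$, $s$ and $a$,

$$q_t^{(j)}(s,a)=\max_{u\in U:\ u^{(j)}=a}Q_t(s,u).\tag{10}$$

**Proof:** By (3), each entry of a learner's table is the largest of $0$ and the targets filed there so far. The learner with $L=U$ and $\ell_t=u_t$ therefore has the entries $\max Y_t(s,u)$. By (9), its entry at $(s_t,u_t)$ is at most $y_t$, so its update simply writes $y_t$. That is rule (1). Hence this learner's table is $Q_t$, and

$$Q_t(s,u)=\max Y_t(s,u),\qquad \max_{u\in U}Q_t(s,u)=v_t(s).\tag{11}$$

The entry $q^{(j)}_t(s,a)$ is the maximum of the union of the sets $Y_t(s,u)$ with $u^{(j)}=a$, which gives (10). ∎

**Example 1**
Take one state, two agents, $A=\{a,b\}$ and $\beta=1/2$. The reward is $1$ if the agents choose the same action and $0$ otherwise. Four training steps give:

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $u_t$ | $(a,a)$ | $(a,b)$ | $(b,b)$ | $(b,a)$ |
| $y_t$ | $1$ | $1/2$ | $3/2$ | $3/4$ |
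| $v_{t+1}$ | $1$ | $1$ | $3/2$ | $3/2$ |
| $\Pi_{t+1}$ | $(a,a)$ | $(a,a)$ | $(b,b)$ | $(b,b)$ |

The central learner files the four targets separately. Agent 1 groups them as $\{y_0,y_1\}$ and $\{y_2,y_3\}$, and agent 2 as $\{y_0,y_3\}$ and $\{y_1,y_2\}$. All three see a new row maximum at steps $0$ and $2$.

## 6. Coordination and Optimality

Part b) is now immediate.

**Proposition 2**
For all $t$ and $s$,

$$Q_t(s,\Pi_t(s))=\max_{u\in U}Q_t(s,u).\tag{12}$$

**Proof:** By (8) and (11), $Q_t(s,\Pi_t(s))\ge v_t(s)=\max_u Q_t(s,u)$. ∎

The proof of part c) uses only Section 4.

**Proposition 3**
If every pair $(s,u)$ occurs infinitely often in the training sequence, then $\Pi_t$ is optimal for all sufficiently large $t$.

**Proof:** There are finitely many policies, so it suffices to show that any policy $\Pi$ which equals $\Pi_t$ for infinitely many $t$ is optimal.

Recursion (5) preserves the bound $v_t\le(\max r)/(1-\beta)$. So $v_t$ increases to a finite limit $v$, and $B_t(s,u)$ tends to $B(s,u)=r(s,u)+\beta v(\delta(s,u))$.

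Whenever $(s_t,u_t)=(s,u)$, we have $B_t(s,u)\le v_{t+1}(s)$ by (5). Whenever $\Pi_t=\Pi$, we have $v_t(s)\le B_t(s,\Pi(s))$ by (8) and (9). Each happens infinitely often, so

$$B(s,u)\le v(s)\le B(s,\Pi(s))\qquad\text{for all } s,u.\tag{13}$$

Along any path, substituting $r(x_i,w_i)=B(x_i,w_i)-\beta v(x_{i+1})$ and telescoping gives

$$\sum_{i\ge0}\beta^i r(x_i,w_i)=v(x_0)-\sum_{i\ge0}\beta^i\big(v(x_i)-B(x_i,w_i)\big).\tag{14}$$

By (13), every term of the last sum is nonnegative, and all terms vanish if the path follows $\Pi$. So no path from $x_0$ earns more than $v(x_0)$, and $\Pi$ earns exactly this amount. ∎

This completes the proof of the theorem. The convergence of the tables comes as a by-product. We have just seen that $v$ is the optimal return, so $B$ is the optimal action-value function $Q^*$. Once $(s,u)$ has been visited, (11) gives $Q_t(s,u)=B_k(s,u)$, where $k$ is the last visit before $t$. Under the hypothesis of Proposition 3, therefore, $Q_t\to Q^*$, and $q_t^{(j)}(s,a)\to\max_{u:\,u^{(j)}=a}Q^*(s,u)$ by (10).

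Lauer and Riedmiller describe part c) as convergence to an optimal policy. If the optimal policy is unique, Proposition 3 says exactly that. If there are several, Proposition 3 is the correct reading, because the sequence $\Pi_t$ need not become constant.

**Example 2**
Repeat the four steps of Example 1 forever. By (5), $v_t<2$ for all $t$. Each visit to $(a,a)$ or $(b,b)$ has the target $1+v_t/2>v_t$ and so triggers rule (7). The team switches between its two optimal policies infinitely often, with both agents always switching at the same step.

## 7. The Argument in Stochastic Environments

Where is determinism needed? Suppose that transitions are random and rule (3) is applied to the observed successor state. All agents observe the same successor, so Lemma 1 and rule (7) still hold, and the team stays coordinated. What fails is (9), once $B_t$ is defined with the expected value of the successor. A lucky target can exceed this expectation, and it is never forgotten. This is the known overestimation of the algorithm (Cassano & Sayed, 2021; Amato, 2024), and we make no claim of optimality in that setting.

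## 8. Discussion

The simplification comes from proving the equality of the row maxima first. The quantity $v_t$ is a running maximum, so its monotonicity needs no separate argument. The step-by-step comparison of central and distributed tables becomes a regrouping of one common list of targets. Greediness takes one line.

The largest saving concerns optimality. The original route passes through both simulation results, the convergence theorem for Q-learning, and the optimality of policies that are greedy for $Q^*$. Here Section 4 and the proof of Proposition 3 are the entire argument. They use no central table and no contraction estimate, and they do not presuppose that an optimal policy exists.

The proof also shows that the $q$-tables are not needed for computing the policies. Each agent can execute (7) with its own copy of $v_t$ and its own component of $\Pi_t$. On the same training sequence this yields exactly the same policies, with $2|S|$ stored items per agent instead of $|S||A|+|S|$.

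## References

Amato, C. (2024). An initial introduction to cooperative multi-agent reinforcement learning. arXiv:2405.06161.

Boutilier, C. (1999). Sequential optimality and coordination in multiagent systems. *Proceedings of the Sixteenth International Joint Conference on Artificial Intelligence*.

Cassano, L., & Sayed, A. H. (2021). Logical Team Q-learning: An approach towards factored policies in cooperative MARL. *Proceedings of the International Conference on Artificial Intelligence and Statistics*. arXiv:2006.03553.

Claus, C., & Boutilier, C. (1998). The dynamics of reinforcement learning in cooperative multiagent systems. *Proceedings of the Fifteenth National Conference on Artificial Intelligence*.

Eshwar, S. R., Thoppe, G., Barua, A., Gopalan, A., & Dalal, G. (2025). Monotone and conservative policy iteration beyond the tabular case. arXiv:2506.07134.

Jiang, J., & Lu, Z. (2023). Best possible Q-learning. arXiv:2302.01188.

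Lauer, M., & Riedmiller, M. (2000). An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *Proceedings of the Seventeenth International Conference on Machine Learning*.

Mitchell, T. M. (1997). *Machine learning*, Chapter 13. New York: McGraw-Hill.

Puterman, M. L. (1994). *Markov decision processes: Discrete stochastic dynamic programming*. New York: Wiley.

Sidford, A., Wang, M., Wu, X., & Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1710.09988.

Watkins, C., & Dayan, P. (1992). Q-learning. *Machine Learning, 8*, 279–292.
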